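# OPTIMAL PAIR SELECTION IN COORDINATE DESCENT FOR SINGLY LINEAR CONSTRAINED SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by choosing the pairs well in two-block coordinate descent, for a smooth convex function and one linear constraint on a connected network with $N$ nodes. Consider gradient steps of at most the standard length and initial level sets of radius $R$. Among all rules whose edges do not depend on the objective, the best worst-case expected error after $k\to\infty$ steps is $(1+o(1))R^2/(4\lambda^*k)$, where $\lambda^*$ is the value of the SDP of Necoara and Patrascu. Their random method attains it, including the constant. For unrestricted rules, even those that know the solution, the same formula holds with another network parameter $\gamma$. The ratio $\gamma/\lambda^*$ is $\mathcal O(\log N/\log\log N)$, and this order is attained. For equal Lipschitz constants and $N\ge9$, the lower bounds persist up to constants for all steps satisfying a fixed Armijo condition, and for exact line search. For scalar blocks with equal data and $N\ge300$, no predetermined step sizes improve the exponent of $k$ under independent sampling by more than $17/\sqrt N$.

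**Key words.** coordinate descent method, selection rule, lower complexity bound, semidefinite programming, spread constant

**AMS subject classifications.** 90C06, 90C25, 90C60

## 1. Introduction.

When the agents of a network share one linear constraint, the smallest feasible transaction generally involves two of them. Necoara and Patrascu [1] draw such pairs independently from the edges of the network; see also [2]. They prove a rate of order $1/(\lambda_2(Q)k)$, where $Q$ depends linearly on the edge probabilities, and choose the probabilities by an SDP that maximizes $\lambda_2(Q)$. This optimizes an upper bound within one family of rules. It does not tell us whether a well-designed sweep, a greedy rule or a line search would be much faster. The goal of this paper is to answer that question on every network.

Existing comparisons mostly concern particular rules. Greedy selection has better bounds than the random selection of [3] on some problems [4]. Cyclic selection can be much slower [5] or faster [6]. For averaging, lower bounds are known for independent sampling [7] and for time-invariant memoryless algorithms on a path [8]. Momentum improves the rate [9, 10], at the price of auxiliary sequences. For the full gradient method, long steps alone improve the exponent [11].

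We obtain three results.

* **The SDP is exactly optimal.** For steps of at most the standard length, no rule that chooses its edges without looking at the objective improves the asymptotic worst-case constant of the method of [1]. We also find the exact constant for unrestricted rules (Theorem 3.6).
* **Adaptivity is worth at most $\log N/\log\log N$.** This order is attained on an explicit family of networks. On trees the gain is at most $\pi/2$ (Theorem 3.9).
* **Other step lengths do not remove the bottleneck.** For equal Lipschitz constants and $N\ge9$, Armijo steps gain only a constant factor for large $k$ (Theorem 3.10). For scalar blocks with equal data and $N\ge300$, the same holds for predetermined long steps under independent sampling when $1/(L\lambda^*)\le k\le e^{\sqrt N}$ (Theorem 3.12).

Several ingredients come from earlier work. We use the exact rate of the gradient method and its extremal Huber function [12]. Lemma 3.1 adapts an argument of [3, 13] to overlapping subspaces, and Lemma 3.4 is a convex analogue of the union bound for projections in [14]. The dual of the SDP is a maximum variance embedding problem [15], whose one-dimensional version is the spread constant [16]. Gaussian rounding compares the two within $\mathcal O(\log N)$ [17]. Our sharp comparison draws on the local growth arguments of [18, 19, 20].

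Section 2 defines the model. Section 3 treats, in order, the random method, arbitrary rules, the gain from adaptivity, and other step lengths.

## 2. Problem formulation.

Let $G=(V,E)$ be a connected graph with $V=\{1,\dots,N\}$, $N\ge2$. Node $i$ holds a block $x_i\in\mathbb R^{n_i}$ and a vector $a_i\ne0$. We consider

$$f^*=\min_{x\in S}f(x),\qquad S=\Big\{x:\ \sum_i a_i^Tx_i=0\Big\}.\tag{2.1}$$

**Assumption 1.** *The function $f$ is convex and differentiable, $\nabla_if$ is $L_i$-Lipschitz in the block $x_i$ with $L_i>0$, and the solution set $X^*$ of (2.1) is nonempty.*

For $e=\{i,j\}\in E$, let $S_e$ consist of the vectors of $S$ supported on blocks $i$ and $j$, and let $P_e$ be the orthogonal projector onto $S_e$. Put $L_e=L_i+L_j$ and $A_e=P_e/L_e$. By [1, (3.1)],

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac{L_e}2\|d\|^2\qquad(d\in S_e).\tag{2.2}$$

Starting from $x^0\in S$, we study the iteration

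$$x^{t+1}=x^t+d^t,\qquad d^t=-\alpha_tA_{e_t}\nabla f(x^t),\qquad 0\le\alpha_t\le1.\tag{2.3}$$

It satisfies

$$-\langle\nabla f(x^t),d^t\rangle\ge L_{e_t}\|d^t\|^2,\qquad f(x^t)-f(x^{t+1})\ge\tfrac12L_{e_t}\|d^t\|^2.\tag{2.4}$$

A *rule* is any way, possibly random, of choosing the $e_t$ and $\alpha_t$. It may use $f$, $x^0$, the past and the horizon $k$. It is *oblivious* if the joint law of the edges does not depend on $f$ or $x^0$. Cyclic orders, reshuffling, random walks and time-varying probabilities are oblivious. The method RCD($p$) of [1] takes $\alpha_t=1$ and draws the edges independently from a distribution $p$.

Let $\mathcal F(R)$ be the class of pairs $(f,x^0)$ satisfying Assumption 1 such that

$$\operatorname{dist}(x,X^*)\le R\quad\text{for all }x\in S\text{ with }f(x)\le f(x^0).$$

When the solution is unique, this is the level-set radius of [1]. The *error* of a rule is

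$$\operatorname{err}_k=\sup_{(f,x^0)\in\mathcal F(R)}\mathbb Ef(x^k)-f^*.$$

Its infima over oblivious rules and over all rules are denoted $\operatorname{err}_k^{\rm obl}$ and $\operatorname{err}_k^{\rm all}$.

Write $Q_p=\sum_ep_eA_e$, and let $\lambda_2(Q_p)$ be its smallest eigenvalue on $S$. Our two network parameters are

$$\lambda^*=\max_p\min_{u\in S,\,\|u\|=1}u^TQ_pu,\qquad \gamma=\min_{u\in S,\,\|u\|=1}\max_{e\in E}u^TA_eu.\tag{2.5}$$

The first is the value of the SDP in [1, Theorem 3.4]. We have $0<\lambda^*\le\gamma$: if $P_eu=0$ for every edge, connectivity makes $u$ a multiple of $a$.

Throughout, $\Delta_t=f(x^t)-f^*$, and $c,C$ denote positive absolute constants. If $g$ is the projection of $\nabla f(x^t)$ onto $S$, convexity gives $\Delta_t\le R\|g\|$. As in [1], RCD($p$) therefore satisfies $\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\lambda_2(Q_p)(\mathbb E\Delta_t)^2/(2R^2)$, and hence

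$$\mathbb E\Delta_k\le\frac{2R^2}{\lambda_2(Q_p)k}.\tag{2.6}$$

The *greedy* rule takes $\alpha_t=1$ and an edge maximizing $g^TA_eg$. The same argument gives it $\Delta_k\le2R^2/(\gamma k)$.

## 3. Selection Rules for Coordinate Descent.

### 3.1. Rate of convergence in expectation.

We first replace the constant $2$ in (2.6) by its asymptotically correct value $1/4$. Fix $p$ and write $Q=Q_p$. On the range of $Q$ we use the norm $\|v\|_p^2=v^TQ^\dagger v$. Let $\nu$ be any number with $\nu\ge1/p_e$ whenever $p_e>0$.

For such an edge $A_e\preceq\nu Q$, so $A_eQ^\dagger A_e\preceq\nu A_e$. By (2.4), each step of RCD($p$) satisfies

$$\|d^t\|_p^2\le2\nu\,\big(f(x^t)-f(x^{t+1})\big).\tag{3.1}$$

**Lemma 3.1.** *For every $z\in x^0+\operatorname{range}Q$, RCD($p$) satisfies*

$$\mathbb Ef(x^k)-f(z)\le\frac{\frac12\|x^0-z\|_p^2+\nu\,(f(x^0)-f(z))}{k+\nu}.$$

*Proof.* The conditional mean of $d^t$ is $-Q\nabla f(x^t)$. Convexity and (3.1) give

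$$\mathbb E\|x^{t+1}-z\|_p^2\le\mathbb E\|x^t-z\|_p^2-2\,\mathbb E[f(x^t)-f(z)]+2\nu\,\mathbb E[f(x^t)-f(x^{t+1})].$$

Sum over $t<k$, use $f(x^t)\ge f(x^k)$, and rearrange. ∎

The next lemma compares the random method with its mean iteration.

**Lemma 3.2.** *Suppose $\lambda_2(Q)>0$. For $x^*\in X^*$ and integers $m\ge0$, $s\ge1$, RCD($p$) satisfies*

$$\mathbb E\Delta_{m+s}\le\frac{\|x^0-x^*\|_p^2}{4m+2}+\frac{2\nu\Delta_0}{s}.$$

*Proof.* For $v=Qw$, convexity and (2.2) give

$$f(x+v)\le\sum_ep_ef(x+A_ew)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\|v\|_p^2.$$

Thus $f$ is convex and $1$-smooth on the Euclidean space $(S,\|\cdot\|_p)$, where its gradient is $Q\nabla f$. The gradient step $T(x)=x-Q\nabla f(x)$ is therefore nonexpansive in this norm. By the gradient method bound of Drori and Teboulle [12, Theorem 3.1], the points $y^t=T^t(x^0)$ satisfy

$$f(y^m)-f^*\le\frac{\|x^0-x^*\|_p^2}{4m+2}.$$

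Now $x^{t+1}=T(x^t)+\xi^t$, where $\xi^t$ is $d^t$ minus its conditional mean. Hence

$$\mathbb E\|x^{t+1}-y^{t+1}\|_p^2\le\mathbb E\|x^t-y^t\|_p^2+\mathbb E\|d^t\|_p^2,$$

and (3.1) gives $\mathbb E\|x^m-y^m\|_p^2\le2\nu\Delta_0$. Apply Lemma 3.1 from $x^m$ with $z=y^m$. Since $f(x^m)-f(y^m)\le\Delta_0$, we obtain $\mathbb Ef(x^{m+s})-f(y^m)\le2\nu\Delta_0/s$. ∎

**Theorem 3.3.** *If $\lambda_2(Q)>0$, then for every integer $1\le s\le k/2$ the error of RCD($p$) satisfies*

$$\operatorname{err}_k\le\frac{R^2}{\lambda_2(Q)}\left(\frac1{4(k-2s)+2}+\frac{4\nu}{s^2}\right).$$

*In particular, $\limsup_k k\operatorname{err}_k\le R^2/(4\lambda_2(Q))$.*

*Proof.* Apply Lemma 3.2 from $x^s$, with $m=k-2s$ and the solution $x^*$ nearest to $x^s$. We have $\|x^s-x^*\|_p^2\le R^2/\lambda_2(Q)$, and (2.6) bounds $\mathbb E\Delta_s$. For the limit take $s=\lceil k^{2/3}\rceil$. ∎

### 3.2. Lower bounds for arbitrary selections.

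The following inequality bounds the progress of a whole run by the gradient at its starting point. It holds along every trajectory, however the edges were chosen.

**Lemma 3.4.** *Let $f$ be convex and differentiable, and let $x^{t+1}=x^t+d^t$ with $d^t\in S_{e_t}$. Suppose that $f(x^t)-f(x^{t+1})\ge\theta L_{e_t}\|d^t\|^2$ for all $t<k$, where $\theta>0$. Then, with $g=\nabla f(x^0)$,*

$$f(x^0)-f(x^k)\le\frac1\theta\sum_{t<k}g^TA_{e_t}g.$$

*Proof.* Let $\delta\ge0$ be the left side. By convexity and the Cauchy–Schwarz inequality,

$$\delta\le-\sum_t\langle P_{e_t}g,d^t\rangle\le\Big(\sum_tg^TA_{e_t}g\Big)^{1/2}\Big(\sum_tL_{e_t}\|d^t\|^2\Big)^{1/2}.$$

The last sum is at most $\delta/\theta$. ∎

For an oblivious rule, let $\bar p_e$ be the expected fraction of the first $k$ steps that use $e$, and put $\omega=\lambda_2(Q_{\bar p})\le\lambda^*$. For an unrestricted rule put $\omega=\gamma$. In both cases there is a unit vector $u\in S$ such that, on every instance,

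$$\mathbb E\sum_{t<k}u^TA_{e_t}u\le\omega k.\tag{3.2}$$

Take an eigenvector of $Q_{\bar p}$ in the first case and the minimizer defining $\gamma$ in the second.

**Theorem 3.5.** *Let $\underline L=\min_iL_i$, $0<h\le\underline L$ and $\theta=1-h/(2\underline L)$. Every rule for (2.3) satisfies*

$$\operatorname{err}_k\ge\frac{R^2}{4\omega k/\theta+2/h}.$$

*Proof.* Put $B=1/(2h)+\omega k/\theta$ and $\mu=R/(2B)$, so that $\mu\le hR$. Consider

$$f(x)=\begin{cases}\frac h2\|x\|^2,&\|x\|\le\mu/h,\\[2pt] \mu\|x\|-\frac{\mu^2}{2h},&\text{otherwise},\end{cases}\qquad x^0=Ru.$$

The gradient of $f$ is $h$-Lipschitz, $(f,x^0)\in\mathcal F(R)$, and $\nabla f(x^0)=\mu u$. By the first inequality in (2.4), each step decreases $f$ by at least $(L_{e_t}-h/2)\|d^t\|^2\ge\theta L_{e_t}\|d^t\|^2$. Lemma 3.4 and (3.2) give

$$\mathbb Ef(x^k)-f^*\ge\mu R-\mu^2B=\frac{R^2}{4B}.\qquad∎$$

With $h=\underline L$, this matches (2.6) and the greedy bound up to constants as soon as $k\ge1/(\omega\underline L)$. For large $k$ the constants match too.

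**Theorem 3.6.** *For every connected network and all $a_i\ne0$, $L_i>0$,*

$$\lim_{k\to\infty}k\operatorname{err}_k^{\rm obl}=\frac{R^2}{4\lambda^*},\qquad\lim_{k\to\infty}k\operatorname{err}_k^{\rm all}=\frac{R^2}{4\gamma}.$$

*RCD($p$) attains the first limit if and only if $p$ solves the SDP defining $\lambda^*$.*

*Proof.* Theorem 3.5 with $h=\underline L/\sqrt k$ gives both lower bounds. Together with Theorem 3.3, it also shows that RCD($p$) has $k\operatorname{err}_k\to R^2/(4\lambda_2(Q_p))$, where the limit is infinite if $\lambda_2(Q_p)=0$. Only the upper bound for unrestricted rules remains.

Run $s=\lceil k^{2/3}\rceil$ steps of RCD with SDP probabilities. Let $v=x^s-x^*$, where $x^*$ is a nearest solution, so $\|v\|\le R$. By the minimax theorem,

$$\min_p\sup_{w\in S}\big(2\langle w,v\rangle-w^TQ_pw\big)=\sup_{w\in S}\big(2\langle w,v\rangle-\max_ew^TA_ew\big)\le\frac{R^2}\gamma.$$

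Choose a minimizing $p$. Let $p'$ be its mixture with the uniform distribution on $E$, with weight $\eta\in(0,1)$ on the latter. Then $Q_{p'}$ is positive definite on $S$ and $Q_{p'}\succeq(1-\eta)Q_p$. Hence $\|v\|_{p'}^2\le R^2/((1-\eta)\gamma)$, and we may take $\nu=|E|/\eta$.

Continue with RCD($p'$). Lemma 3.2 and (2.6) give

$$\mathbb E\Delta_k\le\frac{R^2}{4(1-\eta)\gamma(k-2s)}+\frac{4|E|R^2}{\eta\lambda^*s^2}.$$

Multiply by $k$, let $k\to\infty$, and then let $\eta\to0$. ∎

The last rule uses $x^*$, so it is only a benchmark. The implementable greedy rule is asymptotically within a factor $8$ of it.

There is also a comparison on each individual problem: independent sampling can nearly reproduce the progress of any run.

**Proposition 3.7.** *Suppose that $K\ge1$ steps of (2.3) lead from $x^0$ to $z$. Let $p$ be the empirical distribution of their edges and $\delta=f(x^0)-f(z)$. Then RCD($p$) started at $x^0$ satisfies*

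$$\mathbb Ef(x^k)\le f(z)+\frac{2K}{k+K}\,\delta.$$

*Proof.* By Cauchy–Schwarz and (2.4), $\langle w,z-x^0\rangle^2\le2K\delta\,w^TQ_pw$ for all $w$. Hence $z-x^0\in\operatorname{range}Q_p$ and $\|z-x^0\|_p^2\le2K\delta$. Apply Lemma 3.1 with $\nu=K$. ∎

The proof of Theorem 3.6 applies unchanged to unconstrained block descent, with the blocks in place of the $S_e$. There $\lambda^*=\gamma=1/\sum_iL_i$. Thus Nesterov's method [3] with $p_i\propto L_i$ has worst-case error $(1+o(1))R^2\sum_iL_i/(4k)$, and no selection rule improves this constant.

### 3.3. The gain from adaptive selection.

It remains to compare $\gamma$ with $\lambda^*$. This reduces to the following geometric statement.

**Lemma 3.8.** *Let $N\ge3$, and let $y$ be a random vector taking at most $N$ values in a Euclidean space. There is a $1$-Lipschitz function $\varphi$ with*

$$\operatorname{Var}\varphi(y)\ge c\,\frac{\ln\ln N}{\ln N}\,\mathbb E\|y-\mathbb Ey\|^2.$$

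*Proof.* We may assume $\mathbb Ey=0$ and $\mathbb E\|y\|^2=1$. Let $s$ be the supremum of the variances of $1$-Lipschitz functions of $y$. Some linear coordinate gives $s\ge1/N$, so it suffices to treat large $N$ and $s\le1/100$. Let $\mathsf m$ be the law of $y$, let $g$ be an independent standard Gaussian vector, and let $\chi$ be truncation to $[-1,1]$.

*Step 1: truncated projections have constant variance.* For fixed $z$, the variable $\|y-z\|$ has second moment at least $1$ and variance at most $1/100$. So it is below $1/2$ with probability at most $1/4$. Also $\mathbb P(\|y\|>2)\le1/4$.

Thus, with probability at least $1/4$, two independent copies $y,y'$ have norms at most $2$ and distance at least $1/2$. On such pairs, $\mathbb E_g(\chi(\langle g,y\rangle)-\chi(\langle g,y'\rangle))^2$ is bounded below by compactness, since it depends only on the planar configuration of $y,y'$. Therefore

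$$\mathbb E_g\operatorname{Var}_y\chi(\langle g,y\rangle)\ge c_0\tag{3.3}$$

for an absolute constant $0<c_0\le1$. Fix $\eta=c_0/100$.

*Step 2: choice of a scale.* With $B(y,r)$ the closed ball, define

$$Z_r(y)=\sum_{j\ge0}2^{-j}\ln\frac{\mathsf m(B(y,8r))}{\mathsf m(B(y,2^{-j}r))}.$$

Summing over all integer powers $r$ of two, the logarithms telescope:

$$\sum_rZ_r(y)=\sum_{j\ge0}2^{-j}(j+3)\ln\frac1{\mathsf m(\{y\})}=8\ln\frac1{\mathsf m(\{y\})}.$$

The expectation is at most $8\ln N$. The number $J$ of powers of two in $[(\ln N)^{-1/4},\eta]$ is of order $\ln\ln N$, and one of them has $\mathbb EZ_r\le8\ln N/J$. Fix this $r$. Put $M=8\ln N/(\eta J)$ and let $Y$ be the set of support points with $Z_r\le M$. Then $\mathsf m(Y)\ge1-\eta$.

For $y\in Y$ let $T_y=Y\cap B(y,2r)$. Consider a subset of $T_y$ with pairwise distances greater than $2^{1-j}r$. The balls $B(z,2^{-j}r)$ around its points are disjoint and lie in $B(y,3r)$. Since $B(y,3r)\subseteq B(z,8r)$ and $z\in Y$, each has measure at least $e^{-2^jM}\mathsf m(B(y,3r))$. The subset therefore has at most $e^{2^jM}$ points.

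Dudley's inequality [21] bounds a Gaussian supremum by a constant times the integral of the square root of the logarithm of the covering number. Here it gives

$$\mathbb E_g\max_{z\in T_y}|\langle g,z-y\rangle|\le C\sum_{j\ge0}2^{-j}r\sqrt{2^jM}\le C_1r\sqrt M.$$

Set $\Lambda=C_1\sqrt M/\eta$ and

$$Y_g=\Big\{y\in Y:\ \max_{z\in T_y}|\langle g,z-y\rangle|\le\Lambda r\Big\}.$$

Markov's inequality gives $\mathbb P(y\notin Y_g)\le2\eta$. For large $N$ we also have $\Lambda r\ge2$.

*Step 3: a Lipschitz approximation.* For $y\in Y$ define

$$\psi_g(y)=\max_{z\in T_y}\big(\langle g,z\rangle-\Lambda\|z-y\|\big),\qquad\Phi_g=\tfrac12(\psi_g-\psi_{-g}).$$

If $y\in Y_g$, the maximum is attained within distance $r$ of $y$, because farther points give less than $z=y$. If also $y'\in Y_g$ and $\|y-y'\|\le r$, this maximizer belongs to $T_{y'}$. Hence $\psi_g(y')\ge\psi_g(y)-\Lambda\|y-y'\|$. The same holds with $y,y'$ exchanged, and for $-g$.

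It follows that $\chi\circ\Phi_g$ is $\Lambda$-Lipschitz on $Y_g$; distances above $r$ are covered by $\Lambda r\ge2$. Extend it to a $\Lambda$-Lipschitz function $F_g$ with values in $[-1,1]$.

For fixed $y\in Y$, the map $g\mapsto\psi_g(y)-\langle g,y\rangle$ is $2r$-Lipschitz. Its odd part is $\Phi_g(y)-\langle g,y\rangle$, which is $2r$-Lipschitz and has mean zero. By the Gaussian Poincaré inequality [21], its second moment is at most $4r^2$. Consequently,

$$\mathbb E\big(F_g(y)-\chi(\langle g,y\rangle)\big)^2\le4\cdot2\eta+4r^2\le c_0/4.$$

With (3.3) and the triangle inequality, this gives $\mathbb E_g\operatorname{Var}_yF_g(y)\ge c_0/4$. Thus $s\Lambda^2\ge c_0/4$. Finally, $\Lambda^2\le C\ln N/\ln\ln N$. ∎

**Theorem 3.9.** *For every connected network with $N\ge3$, all block sizes, and all $a_i\ne0$, $L_i>0$,*

$$1\le\frac\gamma{\lambda^*}\le C\,\frac{\ln N}{\ln\ln N}.$$

*If $G$ is a tree, then $\gamma/\lambda^*\le\pi/2$. There are arbitrarily large networks with $n_i=a_i=L_i=1$ for which $\gamma/\lambda^*\ge c\ln N/\ln\ln N$.*

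*Proof.* By the minimax theorem, $\lambda^*$ is the minimum of $\max_e\operatorname{tr}(XA_e)$ over positive semidefinite $X$ on $S$ with trace one. Factoring and rescaling $X$ gives

$$\frac1{\lambda^*}=\max\Big\{\sum_l\|u^l\|^2:\ u^l\in S,\ \ \sum_l(u^l)^TA_eu^l\le1\ \ \forall e\Big\},\tag{3.4}$$

where the maximum is over finite families. Restricting to a single vector gives $1/\gamma$.

Write $u_i=\varphi_ia_i+w_i$ with $w_i\perp a_i$, and put $m_i=\|a_i\|^2$. Then $u\in S$ means $\sum_im_i\varphi_i=0$, and

$$\|u\|^2=\sum_i\big(m_i\varphi_i^2+\|w_i\|^2\big),\qquad\|P_eu\|^2=\frac{m_im_j}{m_i+m_j}(\varphi_i-\varphi_j)^2+\|w_i\|^2+\|w_j\|^2.$$

Take an optimal family in (3.4) and set $y_i=(\varphi_i^l)_l$, so that $\sum_im_iy_i=0$. Suppose that for some $\rho\le1$ we find numbers $\varphi_i$ with

$$\sum_im_i\varphi_i=0,\qquad|\varphi_i-\varphi_j|\le\|y_i-y_j\|\ \text{ on edges},\qquad\sum_im_i\varphi_i^2\ge\rho\sum_im_i\|y_i\|^2.$$

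Choose $w_i\perp a_i$ with $\|w_i\|^2=\sum_l\|w_i^l\|^2$. The resulting single vector is feasible in (3.4), so $1/\gamma\ge\rho/\lambda^*$. Lemma 3.8, with probabilities proportional to $m_i$, supplies $\rho=c\ln\ln N/\ln N$.

On a tree we use the sign rounding of Nesterov [22]. For a standard Gaussian $g$, prescribe

$$\varphi_i-\varphi_j=\|y_i-y_j\|\operatorname{sign}\langle g,y_i-y_j\rangle$$

on each edge, and center $\varphi$. Then $\mathbb E[\varphi_ig]=\sqrt{2/\pi}\,y_i$, since both sides are centered and have the same edge differences. Bessel's inequality gives $\mathbb E\varphi_i^2\ge(2/\pi)\|y_i\|^2$. Hence some realization achieves $\rho=2/\pi$.

For the examples, let $q\ge2$ be an integer and $V=\{1,\dots,q\}^{q^2}$. Join distinct points at Euclidean distance at most $2q$. By (3.4), $\gamma/\lambda^*$ is the ratio between the largest variances, under the uniform measure, of vector and of scalar functions that change by at most $1$ along each edge. The vector function $v\mapsto v/(2q)$ has variance $(q^2-1)/48$.

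Let $\varphi$ be such a scalar function. Cut the segment from $v$ to $v'$ into $\lceil\|v-v'\|/q\rceil$ equal pieces and round their endpoints to $V$. Rounding moves a point by at most $q/2$, so consecutive rounded points are equal or adjacent. Thus $|\varphi(v)-\varphi(v')|\le1+\|v-v'\|/q$.

The function $\psi(z)=\min_v(\varphi(v)+\|z-v\|/q)$ is $(1/q)$-Lipschitz, and it differs from $\varphi(v)$ by at most $3/2$ on the unit cube centered at $v$. These cubes tile a cube of side $q$, on which the Poincaré inequality gives $\operatorname{Var}\psi\le1/\pi^2$. Therefore $\operatorname{Var}\varphi\le(3/2+1/\pi)^2<4$, and $\gamma/\lambda^*\ge(q^2-1)/192$. Since $\ln N=q^2\ln q$, we have $\ln N/\ln\ln N\le q^2$. ∎

On these examples the greedy rule beats every oblivious rule by the largest possible order. At the other extreme, consider the vector constraint $\sum_ix_i=0$ of [2] with blocks of dimension at least $N-1$. The proof of Theorem 3.6 applies unchanged. At most $N-1$ vectors are needed in (3.4) for the scalar problem, and they can be stacked into one. Hence $\gamma=\lambda^*$, and on every network no rule improves the asymptotic constant of RCD.

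### 3.4. Other step lengths.

We now leave the iteration (2.3). Fix $0<\sigma\le1/2$. A *$\sigma$-descent method* chooses an edge $e_t$ and any $d^t\in S_{e_t}$, subject only to the Armijo condition

$$f(x^t+d^t)\le f(x^t)+\sigma\langle\nabla f(x^t),d^t\rangle,$$

which we require only when $f$ is quadratic. It may use unlimited memory and information. Exact line search and exact minimization over a pair have $\sigma=1/2$. Over-relaxing them by a factor at most $2-2\sigma$ is also allowed.

For a convex quadratic with Hessian $H$, the decrease $\delta$ in one step satisfies $\delta\ge\sigma(\delta+\frac12d^THd)$. Hence

$$f(x)-f(x+d)\ge\tfrac\sigma2\,d^THd.\tag{3.5}$$

**Theorem 3.10.** *Let $L_i=L$ for all $i$, and let $N\ge9$. Every $\sigma$-descent method satisfies*

$$\operatorname{err}_k\ge\frac{cR^2}{1/L+\omega k/\sigma},$$

*where $\omega\le\lambda^*$ if its edges are oblivious and $\omega=\gamma$ otherwise.*

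*Proof.* By scaling, let $L=1$. A vertex $\zeta$ of the polytope $\{\zeta\in[-1,1]^N:\sum_i\zeta_i\|a_i\|=0\}$ has at least $N-1$ entries equal to $\pm1$. So the unit vector $w\in S$ with blocks $w_i=\zeta_ia_i/(\|a_i\|\|\zeta\|)$ satisfies $\|P_ew\|^2\le2/(N-1)\le1/4$ for all $e$.

Take $u$ from (3.2), with its sign chosen so that $\langle u,w\rangle\ge0$. Let $v$ be the normalization of $w+u/4$, whose norm lies in $[1,5/4]$. Then $\|P_ev\|\le3/4$ and $\beta:=\langle u,v\rangle\ge1/5$. Consider

$$f(x)=\tfrac14\big(\|x\|^2-\langle v,x\rangle^2\big)+\tfrac\mu2\langle u,x\rangle^2,\qquad\mu=\frac1{2+80\omega k/\sigma},\qquad x^0=rv,\quad r=\frac R3.$$

Its Hessian satisfies $0\preceq H\preceq I$, and $f(x^0)=\mu\beta^2r^2/2$.

Suppose $x=\xi v+z$, with $z\perp v$, has $f(x)\le f(x^0)$. Then $\|z\|\le\beta r$ and $|\langle u,x\rangle|\le\beta r$, so $|\xi|\le2r$ and $\|x\|\le R$. Thus $(f,x^0)\in\mathcal F(R)$.

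For $d\in S_e$ we have $d^THd\ge\frac12(1-\frac9{16})\|d\|^2$. By (3.5) and $L_e=2$, Lemma 3.4 applies with $\theta=\sigma/20$. Since $\nabla f(x^0)=\mu\beta ru$,

$$\mathbb Ef(x^k)-f^*\ge\mu\beta^2r^2\Big(\frac12-\frac{20\mu\omega k}\sigma\Big)\ge\frac{\mu R^2}{900}.\qquad∎$$

A similar obstruction holds for each fixed quadratic. Suppose its Hessian $H$ is positive definite on $S$, and give $S$ the inner product defined by $H$. Let $\Pi_e$ be the orthogonal projector onto $S_e$ in this inner product, and put

$$\lambda_H=\max_p\lambda_{\min}\Big(\sum_ep_e\Pi_e\Big).$$

Exact pair minimization with the maximizing probabilities satisfies $\mathbb E\Delta_{t+1}\le(1-\lambda_H)\mathbb E\Delta_t$.

**Proposition 3.11.** *For every such quadratic there is a starting point from which every $\sigma$-descent method needs at least $\sigma/(32\lambda_H\ln(2|E|))$ steps to halve the error.*

*Proof.* All norms are taken in the $H$ inner product. By minimax there is a centered Gaussian $u\in S$ with $\mathbb E\|u\|^2=1$ and $\mathbb E\|\Pi_eu\|^2\le\lambda_H$ for all $e$. Diagonalization and Jensen's inequality give $\mathbb E\exp(\|\Pi_eu\|^2/(4\lambda_H))\le\sqrt2$. Hence $\mathbb E\max_e\|\Pi_eu\|^2\le4\lambda_H\ln(\sqrt2|E|)$. As in [17], some realization $u\ne0$ therefore has

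$$\max_e\|\Pi_eu\|^2\le4\lambda_H\ln(2|E|)\,\|u\|^2.$$

Start at $x^*+u$, where the gradient in this geometry is $u$ and $\Delta_0=\|u\|^2/2$. By (3.5), the proof of Lemma 3.4 applies with $L_e=1$ and $\theta=\sigma/2$. It gives $\Delta_0-\Delta_k\le(2k/\sigma)\max_e\|\Pi_eu\|^2$, and the claim follows. ∎

Finally we drop descent altogether. In the full gradient method, occasional long steps improve the exponent of $k$ by a fixed amount [11]. Under independent sampling, the variance they create prevents this on large networks.

**Theorem 3.12.** *Let $n_i=a_i=1$ and $L_i=L$ for all $i$, and let $N\ge300$. In (2.3), draw the edges independently from any $p$, and allow $\alpha_0,\dots,\alpha_{k-1}$ to be arbitrary real numbers fixed in advance. Then*

$$\operatorname{err}_k\ge cR^2\min\left\{L,\ \frac1{\lambda_2(Q_p)\,k^{1+17/\sqrt N}}\right\}.$$

*Proof.* Let $L=1$, $\lambda=\lambda_2(Q_p)$, and let $u\in S$ be a corresponding unit eigenvector.

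*Step 1: test functions.* Let $w$ have a nonzero projection $w_S$ onto $S$, and let $h>0$ satisfy $h\|w\|_\infty^2\le1$. Take $f(x)=\frac h2\langle w,x\rangle^2$ and $x^0=Rw_S/\|w_S\|$. This pair belongs to $\mathcal F(R)$. For a random edge $e=\{i,j\}$ put $X=w^TA_ew=(w_i-w_j)^2/4$. Step $t$ multiplies $\langle w,x\rangle$ by an independent copy of $1-\alpha_thX$, so

$$\mathbb Ef(x^k)=\frac{h\|w_S\|^2R^2}2\prod_{t<k}\mathbb E(1-\alpha_thX)^2.\tag{3.6}$$

If $\lambda=0$, the choice $w=u$, $h=1$ proves the theorem. Assume $\lambda>0$.

Some node $v$ is selected with probability $q=\sum_{e\ni v}p_e\le2/N$. Let $\mathbf e_v$ be its coordinate vector. The Rayleigh quotient of $(\mathbf e_v)_S$ gives $\lambda\le q/2$. Choose the sign of $u$ so that $u_v\ge0$.

We may assume $4\operatorname{err}_k/R^2\le1/800$. Take any $\epsilon>0$ between these two numbers, and put $h_0=400\epsilon\lambda/q\le1/4$. For $h\in[h_0,1/4]$ use

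$$w=\mathbf e_v+\sqrt{\epsilon/h}\;u.$$

Then $h\|w\|_\infty^2\le(\sqrt h+\sqrt\epsilon)^2\le1$ and $h\|w_S\|^2\ge\epsilon$. So the product in (3.6) is at most $1/2$.

*Step 2: moments.* Since $\sqrt{\epsilon\lambda/h}\le\sqrt q/20$, the triangle inequality gives

$$\sqrt{\mathbb EX}\le0.55\sqrt q,\qquad\sqrt{\mathbb E[X\mathbf 1_{v\in e}]}\ge0.45\sqrt q.$$

By Cauchy–Schwarz, the second inequality implies $\mathbb EX^2\ge q/25$. With $b_t=\sqrt q\,|\alpha_t|/5$, we get

$$\mathbb E(1-\alpha_thX)^2\ge1-4\sqrt q\,b_th+b_t^2h^2.$$

Put $\tau=6\sqrt q\le1/2$ and $m(h)=\sum_tb_t/(1+b_t^2h^2)$. Factor out $1+b_t^2h^2$ and use $\ln(1-z)\ge-\frac32z$ for $0\le z\le1/2$. The bound on the product becomes

$$\ln2+\sum_t\ln(1+b_t^2h^2)\le\tau h\,m(h)\qquad(h_0\le h\le1/4).\tag{3.7}$$

*Step 3: comparison across scales.* For $y\ge0$, both $y^2/(1+y^2)^2$ and $2y^3/(1+y^2)^2$ are at most $\ln(1+y^2)$. The first bound, Cauchy–Schwarz and (3.7) give $(hm(h))^2\le k\tau hm(h)$. Hence $m(1/4)\le4\tau k$.

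The second bound gives $-h^2m'(h)\le\tau hm(h)$, so $h^\tau m(h)$ is nondecreasing on $[h_0,1/4]$. Therefore $m(h_0)\le4\tau k(4h_0)^{-\tau}$. Applying (3.7) at $h_0$,

$$\ln2\le\tau^2k\,(4h_0)^{1-\tau},\qquad\text{so}\qquad4h_0\ge(52qk)^{-1/(1-\tau)}.$$

Since $4h_0=1600\epsilon\lambda/q$ and $52q\le1$, we obtain $\epsilon\ge c/(\lambda k^{1+2\tau})$. Finally $2\tau\le17/\sqrt N$, and $\epsilon$ can be taken arbitrarily close to $4\operatorname{err}_k/R^2$. ∎

For $k\le e^{\sqrt N}$ the additional factor $k^{17/\sqrt N}$ is at most $e^{17}$.

## 4. Conclusion.

For gradient steps of at most the standard length, the SDP of [1] gives the exact asymptotic worst-case constant of the best oblivious rule on every connected network. Full knowledge of the problem improves this constant by at most order $\log N/\log\log N$, and that order is sharp. Under the equal-data assumptions of Section 3.4, Armijo steps and predetermined long steps meet the same network bottleneck.

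These lower bounds do not apply to momentum methods, which can be faster [9, 10]. They also do not cover schedules that combine correlated edges with unbounded steps violating the Armijo condition. That case remains open.
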